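\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand\E{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\G{\mathbf G}
\newcommand\one{\mathbf 1}
\newcommand\Po{\mathrm{Po}}
\newcommand\Inf{\mathrm{Inf}}
\newcommand\err{\mathrm{err}}
\newcommand\cA{\mathcal A}
\newcommand\cE{\mathcal E}
\newcommand\cF{\mathcal F}
\newcommand\dd{\partial^\circ}
\newcommand\eps{\varepsilon}

\begin{document}

\title{Sharp thresholds for shallow decoding of pooled tests\\ on random block designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We wish to find $k\sim n^\theta$ infected individuals among $n$ by non-adaptive pooled tests, where $0<\theta<1$.
Each test passes the number of its infected members through a fixed but arbitrary channel with a countable alphabet.
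This covers noisy, threshold and quantitative group testing as well as parity checks.
We study random designs with a bounded number of compartments, $\Theta(k\ln n)$ tests and $\Theta(\ln n)$ tests per individual; these include plain and spatially coupled designs.
Apart from boundary cases, we determine for every channel and every such design whether Boolean circuits of small depth can decode approximately.
If an explicit peeling process removes all compartments, a circuit of constant depth and polynomial size misclassifies only $k^{1-\Omega(1)}$ individuals.
If it gets stuck, circuits of any fixed depth $d$ need size $\exp(n^{\Omega(1/d)})$ to find even a constant fraction of the infected individuals in the remaining compartments.
The lower bound is unconditional and allows unlimited preprocessing of the design.
On every channel, spatial coupling lets constant-depth circuits reach the information-theoretic limit of these designs, whereas on plain designs they cannot beat decoding each individual separately.
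\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
In many inference problems the obvious random choice of queries collects enough information to determine the ground truth, but nobody knows how to extract it efficiently.
Group testing is a case in point.
There $k=\lceil n^\theta\rceil$ out of $n$ individuals are infected, and a test reports whether a group contains an infected member.
Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL} found the least number of non-adaptive tests that identify the infected individuals.
They also attained it in polynomial time, but to do so they abandoned the plain random design for a spatially coupled one.
Their algorithm {\tt SPIV} diagnoses one compartment of the design after another by thresholding a weighted count of test results.

Two questions are raised in the discussion section of~\cite{CGHL}.
Is the plain design really harder to decode?
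And does the {\tt SPIV} strategy extend to other sparse inference problems?
Both are instances of one problem: given a type of test and a design, decide whether efficient decoding is possible.

For polynomial time an unconditional answer is out of reach.
We solve the problem for circuits of small depth, for all test channels and all random block designs away from a boundary.
The answer is that on each such design thresholding compartment by compartment is the best that a shallow circuit can do.

\subsection{Channels, designs and circuits}
Fix $\theta\in(0,1)$.
The set $S$ of infected individuals is a uniformly random $k$-subset of a population $V$ of size $n$.
A design is a bipartite graph between $V$ and a set $F$ of $m$ tests, and $\partial v$ denotes the neighbourhood of a vertex $v$.
The \emph{load} of a test $a$ is $N_a=|S\cap\partial a|$.
A \emph{channel} is a sequence $W(\,\cdot\mid j)$, $j\geq0$, of distributions on a countable alphabet that are not all equal and do not depend on $n$.
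Given $S$, the results $Y_a\sim W(\,\cdot\mid N_a)$ are independent.

A \emph{block design} $\G$ is specified by constants $\nu_i>0$, $\mu_j>0$ and $\rho_{ij}\geq0$, where $i\in[\ell]$, $j\in[\ell']$, $\sum_i\nu_i=1$ and $\sum_j\rho_{ij}>0$ for each $i$.
Individuals and tests are split into compartments of sizes $|V[i]|\sim\nu_in$ and $|F[j]|\sim\mu_jk\ln n$.
Independently, each $x\in V[i]$ draws $\Delta_{ij}\sim\rho_{ij}\ln n$ tests from $F[j]$ uniformly without replacement, with $\Delta_{ij}=0$ if $\rho_{ij}=0$.
The design is \emph{plain} if $\ell=\ell'=1$.

A \emph{circuit} consists of AND and OR gates of unbounded fan-in, and negations are free.
Each input is an arbitrary Boolean function of a single test result.
The size is the number of wires.
A decoding circuit has one output per individual and thus returns a set $\hat S\subset V$.
It may depend on $\G$ in any way.

\subsection{The dichotomy}
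Let $A\sim\Po(\alpha)$ and $H\sim\Po(\beta)$ be independent, $\beta>0$.
Let $Y\sim W(\,\cdot\mid A+H)$ and $Y^+\sim W(\,\cdot\mid A+H+1)$, and define
\[
K(\alpha,\beta)=D_{\mathrm{KL}}\big((A,Y^+)\,\big\|\,(A,Y)\big).
\]
This is the evidence that one test provides against an infected member, if the part $A$ of the remaining load is known and the part $H$ is hidden.
For a set $D\subset[\ell]$ of compartments, thought of as already diagnosed, and for $i\notin D$ put
\begin{equation}\label{eqJ}
\alpha_j(D)=\sum_{h\in D}\frac{\nu_h\rho_{hj}}{\mu_j},\qquad
\beta_j(D)=\sum_{h\notin D}\frac{\nu_h\rho_{hj}}{\mu_j},\qquad
J_i(D)=\sum_{j:\rho_{ij}>0}\rho_{ij}K(\alpha_j(D),\beta_j(D)).
\end{equation}
The design is \emph{open} if its compartments can be numbered so that $J_i(\{1,\ldots,i-1\})>1-\theta$ for all $i$.
It is \emph{blocked at $D$} if $D\neq[\ell]$ and $J_i(D)<1-\theta$ for all $i\notin D$.
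Peeling off compartments greedily shows that every design is open or blocked, unless one of the finitely many numbers $J_i(D)$ equals $1-\theta$.

The main result is the following lower bound.

\begin{theorem}\label{thm_lower}
For any channel and any block design that is blocked at $D$ there is $\kappa>0$ such that w.h.p.\ $\G$ has the following property.
If $s\geq n$, $d\geq1$ and $(\ln s)^d\leq n^\kappa$, then the output of every circuit of size at most $s$ and depth at most $d$ satisfies
\[
\pr\Big[\,|\hat S|\leq kn^\kappa\ \text{ and }\ \Big|\hat S\cap S\cap\bigcup_{i\notin D}V[i]\Big|\geq kn^{-\kappa}\ \Big|\ \G\Big]\leq n^{-\kappa}.
\]
\end{theorem}

Thus circuits of fixed depth $d$ need size $\exp(n^{\kappa/d})$, and circuits of polynomial size need depth $\Omega(\ln n/\ln\ln n)$.
This holds for exact recovery, for approximate recovery, and even for producing a long list that contains a small part of $S$.
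In the open case the weakest of these circuits suffice.

\begin{theorem}\label{thm_upper}
For any channel and any open block design there is a circuit, depending on $\G$, of depth $O(\ell)$ and size $n^{O(1)}$ such that $|\hat S\triangle S|\leq k^{1-\Omega(1)}$ w.h.p.
\end{theorem}

\subsection{Plain and coupled designs}
With $N\sim\Po(\beta)$, $Y\sim W(\,\cdot\mid N)$ and $\mathsf I$ the mutual information, let
\[
\mathsf C_{\mathrm{sep}}=\sup_{\beta>0}\beta K(0,\beta),\qquad \mathsf C=\sup_{\beta>0}\mathsf I(N;Y).
\]
A plain design has $J_1(\emptyset)=\mu_1\beta K(0,\beta)$ with $\beta=\rho_{11}/\mu_1$.
Hence the two theorems show that, with the best choice of degree, shallow circuits on plain designs have a sharp threshold at $k\ln(n/k)/\mathsf C_{\mathrm{sep}}$ tests.
This is the point at which each individual can be diagnosed from its own tests.
Coupling replaces $\mathsf C_{\mathrm{sep}}$ by $\mathsf C$.

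\begin{theorem}\label{thm_coupled}
For any channel and any $\mu>(1-\theta)/\mathsf C$ there is an open block design with $\sum_j\mu_j\leq\mu$.
On a block design with $\sum_j\mu_j<(1-\theta)/\mathsf C$ no decoder of any complexity achieves $|\hat S\triangle S|=o(k)$ w.h.p.
\end{theorem}

For classical group testing $\mathsf C_{\mathrm{sep}}=\ln^22$ and $\mathsf C=\ln2$.
The gap can be far larger.
Every channel has $\mathsf C_{\mathrm{sep}}\leq1$ by Fact~\ref{fact_K} below, whereas $\mathsf C=\infty$ for quantitative group testing, where $Y=N$.

Because Theorem~\ref{thm_lower} covers all block designs, it also tells us how elaborate a good design has to be.

\begin{theorem}\label{thm_many}
In classical group testing, where $Y_a=\one\{N_a\geq1\}$, every block design with $\ell$ compartments of individuals and
\[
\sum_j\mu_j<\frac{1-\theta}{\ln2-1/(100\ell)}
\]
is blocked at some $D$.
\end{theorem}

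So a block design on which shallow circuits come within a factor $1+\eps$ of the counting bound $k\log_2(n/k)$ needs $\Omega(1/\eps)$ compartments, however they are connected.

\subsection{Discussion}
Spatial coupling and the saturation of thresholds originate in coding theory~\cite{KRU}.
The decoder of Theorem~\ref{thm_upper} and the ring of Theorem~\ref{thm_coupled} are those of~\cite{CGHL}, adapted to a general channel and a constant number of compartments.
The same strategy has been carried out for noisy tests~\cite{Noisy} and for threshold tests~\cite{Thr}.
Separate decoding of individuals was analysed by Scarlett and Cevher~\cite{SC}.
Our main contribution is the converse, Theorem~\ref{thm_lower}.

Earlier evidence of hardness in group testing concerns plain designs and noiseless tests.
Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik~\cite{CGHWZ} found the low-degree threshold for detection.
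For the constant column design it matches the best known recovery algorithm as $\theta\to0$.
Markov chain methods on the Bernoulli design are studied in~\cite{IZ,LZ}.

Circuit lower bounds for inference were proved by Moitra, Mossel and Sandon~\cite{MMS} for broadcasting on trees.
Gamarnik, Mossel and Zadik~\cite{GMZ} showed that shallow circuits cannot be information-theoretically optimal in the presence of a sufficiently sharp all-or-nothing transition.
Their argument applies at that transition, while Theorem~\ref{thm_lower} covers the entire range up to the algorithmic threshold.
We use the low sensitivity of shallow circuits, which goes back to~\cite{Has,LMN}.
The idea of passing to fan-in two and following a sensitivity property from gate to gate is due to Rossman~\cite{Ros}, who applied it to a single planted clique.
In our setting $k$ planted individuals hide one another and the test results are dependent.
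Showing that small sets of results look independent would not be enough, because such distributions need not fool shallow circuits~\cite{Aar}.

Theorem~\ref{thm_lower} makes no claim about general polynomial time algorithms.
We also leave open the boundary case $J_i(D)=1-\theta$, degrees of order other than $\ln n$, and the threshold for exact recovery on open designs.

\subsection{Organisation}
Section~\ref{sec_pre} lists the tools.
Section~\ref{sec_lower} proves Theorem~\ref{thm_lower}, and Section~\ref{sec_upper} proves Theorem~\ref{thm_upper}.
Theorems~\ref{thm_coupled} and~\ref{thm_many} are derived in Section~\ref{sec_coupled}.

\section{Preliminaries}\label{sec_pre}

Asymptotic notation refers to $n\to\infty$, and its constants may depend on $\theta$, the channel and the parameters of the design.
Let $p=k/n$.
We write $Y_a=\varphi(N_a,\xi_a)$ for a fixed function $\varphi$ and independent uniform variables $\xi_a\in[0,1]$.
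Each $\partial x$ is ordered as its tests were drawn.

\begin{fact}\label{fact_K}
The likelihood ratio of $(A,Y^+)$ with respect to $(A,Y)$ is $\lambda=\E[H\mid A,Y]/\beta$.
Consequently $K(\alpha,\beta)=\E[\lambda\ln\lambda]\leq1/\beta$.
For fixed $\alpha+\beta$, $K(\alpha,\beta)$ is non-decreasing in $\alpha$.
\end{fact}
\begin{proof}
The first claim follows from $\pr[H=j-1]=\pr[H=j]\,j/\beta$.
Next, $\E[\lambda\ln\lambda]\leq\E\lambda^2-1\leq1/\beta$.
Monotonicity is the data processing inequality, applied to forgetting a part of the known load.
\end{proof}

We use the inequalities of Chernoff, Hoeffding and McDiarmid~\cite{BLM}.
In particular, a sum $X$ of independent $[0,1]$-valued variables satisfies $\pr[X\geq u]\leq2^{-u}$ for $u\geq6\E X$.
For an event $\cE$ in a product space the Efron--Stein inequality~\cite{BLM} reads
\begin{equation}\label{eqES}
\pr[\cE](1-\pr[\cE])\leq\sum_i\pr[\cE\text{ holds, and fails after coordinate $i$ is resampled}].
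\end{equation}

A \emph{$q$-restriction} leaves each Boolean variable free with probability $q$ and otherwise fixes it to a uniform bit, independently.

\begin{lemma}[Switching lemma~\cite{Has}; see {\cite[Section 4.4]{OD}}]\label{lem_switch}
Under a $q$-restriction, a DNF or CNF of width $t$ has decision tree depth at least $t$ with probability at most $(5qt)^t$.
\end{lemma}

\begin{lemma}[\cite{Wu}]\label{lem_wu}
If $X\sim\Po(u)$ and $f\geq0$ is bounded, then
\[
\E[f(X)\ln f(X)]-\E f(X)\ln\E f(X)\leq u\,\E\Big[f(X+1)\ln\frac{f(X+1)}{f(X)}-f(X+1)+f(X)\Big].
\]
\end{lemma}

\section{The lower bound}\label{sec_lower}

\subsection{Outline}
Fix a design that is blocked at $D$.
We show that a circuit cannot distinguish an infected individual $x$ from a healthy one whose neighbours happen to produce the same results in the tests of $x$.
We call the latter a \emph{ghost}.
In the blocked case ghosts outnumber infected individuals by a factor $n^{\Omega(1)}$.

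Call the members of $V^\circ=\bigcup_{i\notin D}V[i]$ \emph{hidden}, and put $\dd a=\partial a\cap V^\circ$.
Let $F^\circ$ be the union of the $F[j]$ with $\beta_j(D)>0$.
Split each load as $N_a=A_a+H_a$, where $H_a=|S\cap\dd a|$.

Unless stated otherwise, in this section individuals are infected independently with probability $p$.
We call $\omega=(S,\xi)$ a \emph{configuration} and its product distribution the \emph{prior}.
For a function $f$ of the pairs $(N_a,\xi_a)$ and a vector $Z\in\mathbb Z^F$, we write $f(\omega+Z)$ for its value when $Z$ is added to the loads.
An individual $x$ stands for the indicator vector of $\partial x$, and a test for the corresponding unit vector.

We fix a small constant $\gamma>0$, put $\delta=\gamma/8$, and then fix a much smaller constant $\eps>0$.
A set of at most $\eps\ln n$ tests is \emph{small}.
We take $\eps$ so that each $\partial x$ has at most $n^{\delta/2}$ small subsets.
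Further, let
\[
\tau=n^{-\delta},\qquad\Lambda=n^{1-\theta-4\gamma},\qquad B=\lfloor\ln n\rfloor,\qquad r=\lceil3\delta\ln n/\ln\ln n\rceil .
\]
Let $\hat\beta_j=\beta_j(D)+o(1)$ be the expectation of $p|\dd a|$ for $a\in F[j]$.
By the Chernoff bound, w.h.p.
\begin{equation}\label{eqdeg}
p|\dd a|=\hat\beta_j+O(n^{-\gamma}),\qquad p|\partial a|=O(1),\qquad p|\partial a\cap\partial b|\leq n^{-\gamma}\qquad\text{for all $j$, $a\in F[j]$, $b\neq a$.}
\end{equation}
We assume \eqref{eqdeg} from now on.

\subsubsection*{Ghosts}
Let $x\in V^\circ$, and let $b\in\partial x$ or $b=\emptyset$, with the convention $\dd\emptyset=V^\circ$.
Put $T=\partial x\setminus\{b\}$.
For $c\in T$ let $U_c$ be the set of members of $\dd c$ that lie in no other test of $x$.
The \emph{cell} of $c$ is the pair $(S\cap U_c,\xi_c)$.
The cells are independent, and the cell of $c$ affects no other test of $x$.

For $c\in F[j]\subset F^\circ$ and $\pi_u=\pr[\Po(\hat\beta_j)=u]$ define
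\[
\psi_c^0=\one\{H_c\leq B+1\}\frac{\sum_{u\leq B}\pi_uW(Y_c\mid A_c+u+1)}{\sum_{u\leq B+1}\pi_uW(Y_c\mid A_c+u)},\qquad
\psi_c^1=\one\{H_c\leq B+1\}\frac{H_c}{\hat\beta_j}.
\]
As in Fact~\ref{fact_K}, the ratio in $\psi_c^0$ is a conditional mean of $u/\hat\beta_j$.
So both functions are $O(\ln n)$.
For a small $Q\subset T$ and an initial segment $P$ of $T$ let
\[
\Psi_{Q,P}=\prod_{c\in P\setminus Q}\psi_c^0\prod_{c\in P\cap Q}\psi_c^1,\qquad\Psi^*_{Q,P}=\Psi_{Q,P}\one\{\Psi_{Q,P}\leq\Lambda\}.
\]
We call $(x,b)$ \emph{typical} for $\omega$ if the following hold.
\begin{description}
\item[T1] No member of $S\cap V^\circ$ lies in two tests of $x$. In particular $x\notin S$.
\item[T2] $H_c\leq B$ for all $c\in T$.
\item[T3] $\Psi_{Q,P}(\omega+x)\leq\Lambda$ for all small $Q$ and all initial segments $P$. Here adding $x$ raises each $H_c$ by one.
\end{description}

For a typical pair and a small $Q\subset T$, construct the \emph{ghost} $\omega^Q$ by going through $c\in T$ in order.
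\begin{itemize}
\item If $c\in Q$, infect a uniformly random healthy member of $U_c$.
\item If $c\notin Q$, redraw the cell of $c$ from the prior, conditioned on $H_c\leq B+1$ and on $c$ showing the result that it shows in $\omega+x$.
\end{itemize}
In $\omega^Q$ the individual $x$ is healthy, yet the tests in $T$ show the same results as in $\omega+x$.

\begin{lemma}\label{lem_density}
Fix everything outside the cells so that {\bf T1} holds.
Draw the cell of $c$ from the prior, and discard it unless $H_c\leq B$.
After the step at $c$ the cell has density at most $(1+o(1/\ln n))\psi_c^i$ with respect to the prior, where $i=\one\{c\in Q\}$.
Consequently, on the event that $(x,b)$ is typical, the configuration after the steps in $P$ has density at most $2\Psi^*_{Q,P}$.
\end{lemma}
\begin{proof}
By \eqref{eqdeg} we have $p|U_c|=\hat\beta_j+O(n^{-\gamma}\ln n)$.
Hence $\pr[|S\cap U_c|=u]=(1+o(1/\ln n))\pi_u$ for $u\leq B+1$.
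If $c\in Q$, a new set of size $u\leq B+1$ has density $u(1-p)/(p(|U_c|-u+1))$.
If $c\notin Q$, a new cell with result $y$ has density
\[
\pr[H_c\leq B,\ \varphi(N_c+1,\xi_c)=y]\ \big/\ \pr[H_c\leq B+1,\ \varphi(N_c,\xi_c)=y].
\]
This proves the first claim.
The cells are independent, and after the step $\psi_c^i$ has the value that it has in $\omega+x$.
So the second claim follows from {\bf T3}.
\end{proof}

Call two distinct tests \emph{close} if they are joined by a walk through at most $r$ members of $S\cap V^\circ$, all of whose tests $c$, including the two ends, have $H_c\leq B+2$.
Each test is close to at most $O(\ln^2n)^r=n^{6\delta+o(1)}$ others.
We call $\omega$ \emph{regular} if the following hold.
\begin{description}
\item[R1] For each $b\in F^\circ\cup\{\emptyset\}$, all but an $n^{-\gamma}$-fraction of the $x\in\dd b$ are such that $(x,b)$ is typical and no two tests of $x$ are close.
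\item[R2] For distinct $b,c\in F^\circ$, with $P(c)$ the set of tests of $T$ that precede $c$,
\[
\sum_{x\in\dd b\cap\dd c}\ \sum_{Q\text{ small}}\Psi^*_{Q,P(c)}(\omega)\leq n^{-\gamma}|\dd b|.
\]
\end{description}
The next proposition is the only place where the blocking condition enters.

\begin{proposition}\label{prop_regular}
For suitable $\gamma,\eps$, w.h.p.\ $\G$ is such that $\omega$ is regular with probability at least $1-\exp(-n^\gamma)$.
\end{proposition}

\subsubsection*{Circuits}
Fix such a $\G$.
Fix $s\geq n$ and $d\geq1$ with $(\ln s)^d\leq n^{\delta/30}$, and put $t=\lceil\ln^8s\rceil$.
Let $\cA$ be the class of functions computed by circuits of size at most $s$ and depth at most $d$ whose inputs are Boolean functions of single pairs $(N_a,\xi_a)$.
This class is closed under passing from $f$ to $f(\,\cdot+Z)$.
Let $\Inf_f(c)$ be the sum, over the coordinates in $\dd c\cup\{\xi_c\}$, of the probability given $\omega$ that resampling this coordinate changes $f$.

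\begin{proposition}\label{prop_sens}
For each $f\in\cA$, with probability at least $1-2^{-t/2}$,
\[
\sum_{c\in F^\circ}\Inf_f(c)\leq n^\delta\qquad\text{and}\qquad
\sum_{c\in F^\circ}\sum_{y\in S\cap\dd c}\frac{|\{y'\in\dd c\setminus S:f(\omega-y+y')\neq f(\omega)\}|}{|\dd c|}\leq n^\delta .
\]
\end{proposition}

Now let $g$ be a circuit whose inputs are functions of test results, and let $a\in F^\circ$.
Put
\[
I_{g,a}(\omega)=|\{x\in\dd a:g(\omega+x)\neq g(\omega)\}|\,/\,|\dd a|.
\]
If $g$ reads $Y_a$, this quantity may be large.
Otherwise $g$ can notice an additional infection in $a$ only by recognising the individual from its other tests.
The core of the proof is that this does not happen.

\begin{proposition}\label{prop_unread}
If $g$ has size at most $s$ and depth at most $d$ and does not read $Y_a$, then $\pr[I_{g,a}>\tau]\leq2^{-t/4}$.
\end{proposition}

We need bounds of this type to survive local changes.
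To \emph{freeze} a test in a circuit is to replace its result by a constant.
Say that $\omega$ is \emph{$(g,\tau')$-stable} if $I_{g',c}(\tilde S,\xi)\leq\tau'$ for
\begin{itemize}
\item all $\tilde S$ with $|\tilde S\triangle S|\leq\ln^3n$,
\item all $x\in V^\circ$ and $c\in\partial x$, and
\item all $g'$ obtained from $g$ by freezing each $a\in\partial x$ to a value $\varphi(j_a,\xi_a)$ with $j_a\leq2n$.
\end{itemize}

\begin{fact}\label{fact_stable}
Suppose that $\pr[I_{g',c}>\tau']\leq q$ whenever $g'$ arises from $g$ by freezing a set of tests that includes $c$.
Then $\omega$ is $(g,\tau')$-stable with probability at least $1-\exp(O(\ln^4n))q$.
\end{fact}
\begin{proof}
There are $\exp(O(\ln^4n))$ choices of $\tilde S\triangle S$, $x$, $c$ and $(j_a)$.
For a fixed symmetric difference, $\tilde S$ has density at most $p^{-\ln^3n}$.
Since $g'$ does not read the tests of $x$, we may condition on their $\xi_a$.
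Now take a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Let $\kappa=\delta/120$ and let $(C_x)_{x\in V}$ be the outputs of the circuit.
Let $R\subset V$ contain each individual independently with probability $1/(2kn^\kappa)$, and put $C_x'=C_x\wedge\neg\bigvee_{y\in R}C_y$.
If $|\hat S|\leq kn^\kappa$, then $C'=C$ with probability at least $1/2$.
Moreover, on every input
\begin{equation}\label{eqlist}
\E_R\sum_xC_x'\leq2kn^\kappa.
\end{equation}
Each $C_x'$ has size at most $5s$ and depth at most $d+2$.
By Proposition~\ref{prop_unread} and Fact~\ref{fact_stable}, applied with these parameters, $\omega$ is $(C_x',\tau)$-stable with probability $1-n^{-\omega(1)}$.

Under the prior, $k$ is the most likely value of $|S|$.
Let $w\geq1/(n+1)$ be its probability.
Let $X$ be the expectation of $|\hat S\cap S\cap V^\circ|\one\{|\hat S|\leq kn^\kappa\}$ given $|S|=k$.
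Then
\begin{equation}\label{eqX}
X\leq\frac{4p}{w}\sum_{x\in V^\circ}\pr[\,|S|=k-1,\ C_x'(\omega+x)=1].
\end{equation}

Suppose that $(x,\emptyset)$ is typical, and form the ghost $\omega^\emptyset$.
Let $g'$ be $C_x'$ with the tests of $x$ frozen to their results in $\omega+x$.
Then $g'(\omega)=C_x'(\omega+x)$ and $g'(\omega^\emptyset)=C_x'(\omega^\emptyset)$.
Condition on everything except which members of the sets $U_c$ are infected in $\omega$ and in $\omega^\emptyset$, including on their numbers.
This determines $|S|$, typicality and $g'$.
Both configurations arise from the one with all $U_c$ healthy by $O(\ln^2n)$ infections, each uniform among at least half of some $\dd c$.
Hence the conditional probability that $\omega$ is stable and $g'(\omega)\neq g'(\omega^\emptyset)$ is $O(\tau\ln^2n)$.

By Lemma~\ref{lem_density} the ghost has density at most $2\Lambda$.
Therefore the summand in \eqref{eqX} is at most
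\[
\pr[|S|=k-1,\ (x,\emptyset)\text{ not typical}]+O(w\tau\ln^2n)+2\Lambda\,\pr\big[\,||S|-k|\leq\ln^3n,\ C_x'(\omega)=1\big]+n^{-\omega(1)}.
\]
Summing over $x$ and using {\bf R1} and \eqref{eqlist}, we get
\[
X=k\cdot O(n^{-\gamma}+\tau\ln^2n+n^{\kappa-4\gamma}\ln^3n)\leq kn^{-2\kappa}.
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_regular}}
We sample $\G$ and $\omega$ together.
Fix $\eta>0$ with $J_i(D)\leq1-\theta-\eta$ for all $i\notin D$.
We will choose a small constant $\zeta>0$, and then $\gamma\leq\min\{\theta,1-\theta,\eta,\zeta\eta\}/10$.

First expose $\omega$ and the tests of the infected individuals.
With probability $1-\exp(-\Omega(k^{1/3}))$ each $V[i]$ contains $(1+O(k^{-1/3}))p|V[i]|$ infected individuals.
Given $S$, the loads $(A_c,H_c)$ are then within total variation distance $O(k^{-1/3})$ of independent Poisson variables with the same prior means.
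Consider a function of $(A_c,H_c,\xi_c)$ that is bounded by $O(\ln n)$.
By McDiarmid's inequality, its average over $c\in F[j]$ is within $k^{-1/4}$ of its Poisson expectation with probability $1-\exp(-k^{1/4})$.

So, with probability $1-\exp(-\Omega(n^{3\gamma/2}))$, all loads are at most $n^{3\gamma/2}$ and in every $F[j]\subset F^\circ$ the following hold.
\begin{enumerate}
\item The fraction of tests with $H_c>B$ is $O(k^{-1/4})$.
\item The averages of $\psi_c^0(\omega)$ and $\psi_c^1(\omega)$ are at most $1+o(1)$.
\item If $H_c$ is raised by one, the average of $(\psi_c^1)^\zeta$ is $O(1)$, and that of $(\psi_c^0)^\zeta$ is $\E[\lambda^{1+\zeta}]+o(1)$.
\end{enumerate}
In (3), $\lambda$ is the ratio from Fact~\ref{fact_K} for $(\alpha_j(D),\beta_j(D))$.
The convergence holds because the truncated ratios converge pointwise and, being conditional means of Poisson variables, have bounded moments.
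Note that
\[
1\leq\E[\lambda^{1+\zeta}]=\exp\big(\zeta K(\alpha_j(D),\beta_j(D))+O(\zeta^2)\big).
\]

The healthy individuals have yet to draw their tests, and they do so independently.
Each draw from $F[j]$ is uniform on all but $O(\ln n)$ tests.
So the averages above bound the conditional expectations at each draw, up to $o(1)$.
This remains true if we condition on one or two of the draws.

\emph{Condition {\bf R1}.}
Let $x\in V[i]$ be hidden and healthy, and condition on $b\in\partial x$ unless $b=\emptyset$.
The probability that {\bf T1} fails or that two tests of $x$ are close is at most $(n^{3\gamma/2}+n^{6\delta})n^{o(1)}/k$.
By (1), {\bf T2} fails with probability $O(k^{-1/4}\ln n)$.
For fixed $Q,P$, item (3) and Markov's inequality give
\[
\pr[\Psi_{Q,P}(\omega+x)>\Lambda]\leq\Lambda^{-\zeta}n^{\zeta J_i(D)+O(\zeta^2)+O(\eps)+o(1)}\leq n^{-\zeta\eta/2},
\]
provided that first $\zeta$ and then $\eps$ is small enough.
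A union bound over $Q,P$ shows that $x$ violates the requirement in {\bf R1} with probability $O(n^{-2\gamma})$.
By the Chernoff bound, the number of healthy violators in $\dd b$ is $o(n^{-\gamma}\E|\dd b|)$ with probability $1-\exp(-n^{2\gamma})$.
The infected members of $\dd b$ form a fraction $o(n^{-\gamma})$ as well.

\emph{Condition {\bf R2}.}
Each $x$ contributes at most $n^\delta\Lambda\leq n^{-3\gamma}/p$ to the sum.
So the infected members of $\dd b$ contribute at most $n^{-3\gamma/2}/p$.
A healthy $x$ joins both $b$ and $c$ with probability $O(k^{-2})$.
Given this and the positions of $b,c$ among its draws, (2) yields $\E\Psi_{Q,P(c)}\leq n^{o(1)}$.
Thus the healthy individuals contribute at most $n^{\delta+o(1)}/(pk)$ in expectation.
By the Chernoff bound they contribute at most $n^{-5\gamma/4}/p$ with probability $1-\exp(-n^{3\gamma/2})$.

Finally, $|\dd b|=\Theta(1/p)$ for $b\in F^\circ$ by \eqref{eqdeg}.
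A union bound shows that the joint probability of \eqref{eqdeg} and an irregular $\omega$ is $\exp(-\Omega(n^{3\gamma/2}))$.
Markov's inequality gives the assertion. \qed

\subsection{Proof of Proposition~\ref{prop_sens}}
We consider two families of commuting, measure-preserving swaps.
\begin{itemize}
\item For the first bound, take an independent copy $\omega'$ of $\omega$.
Each swap exchanges one coordinate of $\omega$ with the same coordinate of $\omega'$.
\item For the second bound, let each hidden individual pick one of its tests uniformly.
Pair up at random the individuals that picked the same test, leaving at most one of them over.
Each swap exchanges the infection statuses within one pair.
\end{itemize}
In either case let $X$ be the number of swaps that, applied alone, change $f$.

Apply the swaps selected by a uniform bit vector $u$, and regard $f$ as a function of $u$.
Its sensitivity at $u$ has the same distribution as $X$.
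The number of bits on which $(N_a,\xi_a)$ depends is dominated by $1+\mathrm{Bin}(2|\partial a|,p)$.
So with probability $1-m2^{-t}$ each input of the circuit depends on at most $t$ bits.

Now apply $d$ successive $1/(10t)$-restrictions.
By Lemma~\ref{lem_switch}, used level by level, all gates end up with decision tree depth at most $t$ except with probability $s2^{-t}$.
On the other hand, suppose that the sensitivity at $u$ is at least $L=4t(10t)^d$.
Then a random restriction that agrees with $u$ leaves more than $t$ sensitive bits free with probability at least $1/2$, by Chebyshev's inequality.
In that event the decision tree depth exceeds $t$.
Hence $\pr[X\geq L]\leq2(s+m)2^{-t}$.

Since $X\leq n+m$, Markov's inequality shows that $\E[X\mid\omega]\leq L+1$ with probability at least $1-2^{-t/2}/2$.
Each individual has $O(\ln n)$ tests, so the first sum in the proposition is $O(\ln n)\E[X\mid\omega]$.
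Two members of $\dd c$ both pick $c$ and are paired with probability $\Omega(1/(|\dd c|\ln^2n))$.
So the second sum is $O(\ln^2n)\E[X\mid\omega]$.
Finally, $L\ln^2n\leq(\ln s)^{21d}=o(n^\delta)$. \qed

\subsection{Proof of Proposition~\ref{prop_unread}}
Let $\cF_h$ be the set of circuits on the test results that have fan-in two and depth at most $h$, and in which every gate computes a function in $\cA$ even after any set of tests is frozen.
Replacing each gate by a balanced binary tree puts the circuit of the proposition into $\cF_h$ with $h\leq2\ln^2s$.
Let $q_h$ be the supremum of $\pr[I_{g,a}>\tau]$ over $g\in\cF_h$ and tests $a\in F^\circ$ that $g$ does not read.
By \eqref{eqdeg} we have $q_0=0$.
It suffices to prove
\begin{equation}\label{eqrec}
q_h\leq\exp(\ln^5n)\,(q_{h-1}+2^{-t/2}),
\end{equation}
because then $q_h\leq\exp(O(\ln^7s))2^{-t/2}\leq2^{-t/4}$ for all $h\leq2\ln^2s$.

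Fix $g\in\cF_h$ and a test $a$ that it does not read.
The value of $I$ at a gate is at most the sum of its values at the two inputs, and this remains true after freezing.
So by Fact~\ref{fact_stable}, $\omega$ is $(g,2\tau)$-stable except with probability $\exp(O(\ln^4n))q_{h-1}$.
Our task is to improve $2\tau$ to $\tau$.

To obtain a tail bound, we estimate $I_{g,a}$ conditionally on a rare event.
Let $M=\lceil100t/\tau\rceil\leq n^{2\delta+o(1)}$, and let $\Gamma$ be any Boolean function of $M+1$ members of $\cA$.
Write $\err$ for any term of size $\exp(O(\ln^4n))(q_{h-1}+2^{-t/2})$.
Call a quantity \emph{negligible} if it is at most $n^{-2\delta+o(1)}\E\Gamma+\err$.
Configurations that are irregular or unstable, or that violate Proposition~\ref{prop_sens} for one of polynomially many functions, contribute only $\err$.

\begin{lemma}\label{lem_key}
$\E[\Gamma I_{g,a}]$ is negligible.
\end{lemma}

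\begin{proof}[Proof of \eqref{eqrec}]
Draw $z_1,\ldots,z_M$ independently and uniformly from $\dd a$.
Let $\Gamma$ indicate that $g(\omega+z_i)\neq g(\omega)$ for at least $\tau M/2$ indices $i$, and let $\Phi=\E[\Gamma\mid\omega]$.
By the Chernoff bound, $\Phi\geq1/2$ if $I_{g,a}>\tau$, while $\Phi\leq e^{-t}$ if $I_{g,a}<\tau/4$.
Averaging Lemma~\ref{lem_key} over the sample gives
\[
\frac\tau4(\E\Phi-e^{-t})\leq\E[\Phi I_{g,a}]\leq\frac\tau8\E\Phi+\err.
\]
Hence $\pr[I_{g,a}>\tau]\leq2\E\Phi\leq\err$.
\end{proof}

It remains to prove Lemma~\ref{lem_key}, which takes three steps.
The first shows that turning a random member of a test into a ghost hardly ever changes the value of a circuit.

\begin{lemma}\label{lem_ghost}
For $f\in\cA$, $b\in F^\circ$ and $x$ uniform in $\dd b$, the following sum is negligible:
\[
\E\sum_{Q\text{ small}}\Gamma(\omega)\one\{(x,b)\text{ typical},\ f(\omega^Q)\neq f(\omega)\}.
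\]
\end{lemma}
\begin{proof}
Fix $x$, $Q$ and $v\in\{0,1\}$, and let $\cE=\{\Gamma=1,f=v\}$.
If $\omega\in\cE$ and $f(\omega^Q)\neq v$, then the construction of the ghost leaves $\cE$ at some step $c\in T$.
Of typicality, retain only {\bf T1}, the conditions on the tests in $P(c)$, and $H_c\leq B$.

By Lemma~\ref{lem_density}, just before step $c$ the part of the configuration outside the cell of $c$ has density at most $2\Psi^*_{Q,P(c)}$.
This function does not depend on that cell.
Given the outside, let $e$ be the prior probability of $\cE$ over the cell.
The old cell has density at most $1$ and the new cell has density $O(\ln n)$.
So the step leaves $\cE$ with probability at most
\[
\min\{e,\ O(\ln n)(1-e)\}=O(\ln n)\,e(1-e).
\]
We bound $e(1-e)$ by \eqref{eqES} and sum over $v,c,Q,x$.
The quantity in the lemma is then at most
\[
O(\ln n)\,\E\Big[\Gamma\sum_{c\neq b}\big(\Inf_\Gamma(c)+\Inf_f(c)\big)\frac1{|\dd b|}\sum_{x\in\dd b\cap\dd c}\sum_Q\Psi^*_{Q,P(c)}\Big].
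\]
By {\bf R2} and Proposition~\ref{prop_sens} this is at most $O(\ln n)(M+2)n^{\delta-\gamma}\E\Gamma+\err$.
\end{proof}

A ghost is built by removing infected neighbours of $x$ and adding random ones.
Stability controls the additions, but not the removals, since the circuit might recognise precisely the present neighbours.
We will see that in this case it must recognise many of them, then many of their neighbours, and so on.
Eventually this contradicts Proposition~\ref{prop_sens}.

To carry this out, take a random walk that is independent of $\omega$.
Let $b_0=a$, choose $x_i$ uniformly in $\dd b_i$, and choose $b_{i+1}$ uniformly in $\partial x_i\setminus\{b_i\}$.
Let $x_i'$ be a further uniform member of $\dd b_i$, and let $Z_i=x_0+\cdots+x_{i-1}$.
Define
\begin{align*}
u_i&=\E\big[\Gamma(\omega)\one\{g(\omega+Z_i+x_i)\neq g(\omega+Z_i+b_i)\}\big],\\
v_i&=\E\big[\Gamma(\omega)\one\{g(\omega+Z_i+x_i)\neq g(\omega+Z_i+x_i')\}\big].
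\end{align*}
Since $g$ does not read $a$, we have $u_0=\E[\Gamma I_{g,a}]$.
By the triangle inequality, $v_i\leq2u_i$.

By \eqref{eqdeg}, given the walk up to $b_i$, any fixed test lies in $\partial x_i\setminus\{b_i\}$ with probability $O(n^{-\gamma})$.
This has two consequences.

First, call $x_0,\ldots,x_i$ \emph{clean} if for each $j\leq i$ the pair $(x_j,b_j)$ is typical and $\partial x_j\setminus\{b_j\}$ contains no test of $x_0,\ldots,x_{j-1}$.
For regular $\omega$ and $i\leq r$ this fails with probability at most $n^{-\gamma+o(1)}$.

Second, for $i\geq1$,
\begin{equation}\label{eqspread}
\pr[x_i\notin S,\ \Gamma(\omega+x_i)\neq\Gamma(\omega)]=O(1)\,\E[\Gamma\,\Inf_\Gamma(b_i)]\leq n^{-5\delta+o(1)}\E\Gamma+\err.
\end{equation}
Indeed, exactly one of $\omega$ and $\omega+x_i$ has $\Gamma=1$, and resampling the status of $x_i$ moves the same probability mass between them in both directions.
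This gives the first bound.
The second follows from Proposition~\ref{prop_sens}, as $b_i$ takes each value with probability $O(n^{-\gamma})$.

\begin{lemma}\label{lem_step}
For $0\leq i<r$ we have $u_i\leq O(1)\,v_{i+1}$ plus a negligible term.
\end{lemma}
\begin{proof}
Write $x=x_i$, $b=b_i$, $Z=Z_i$, $T=\partial x\setminus\{b\}$ and $f=g(\,\cdot+Z+b)\in\cA$.
We may assume that $\omega$ is $(g,2\tau)$-stable and that $x_0,\ldots,x_i$ is clean.
Let $f'$ be $g(\,\cdot+Z)$ with the tests of $x$ frozen to their results in $\omega+Z+x$.
Then $f'(\omega)=g(\omega+Z+x)$.
Also $f'(\omega^Q)=f(\omega^Q)$, because $Z$ does not touch $T$ and the cells do not affect $b$.

For a small $Q\subset T$ let $\omega_Q$ arise from $\omega$ by making all of $U_c$ healthy for every $c\in T\setminus Q$.
Suppose that we infect $O(\ln^2n)$ further individuals in $\omega_Q$, each uniform among at least half of some $\dd c$ with $c\in T$.
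They avoid $x_0,\ldots,x_{i-1}$ except with probability $o(\tau)$.
So by stability,
\begin{equation}\label{eqharmless}
\text{these infections change $f'$ with probability $O(\tau\ln^2n)$.}
\end{equation}

\emph{Case 1: $f'(\omega_Q)=f'(\omega)$ for some small $Q$.}
Apart from the values $\xi_c$, $c\in T$, which $f'$ ignores, the ghost $\omega^Q$ arises from $\omega_Q$ by infections as in \eqref{eqharmless}.
Hence $f(\omega^Q)=g(\omega+Z+x)$ with probability at least $1/2$.
The event in $u_i$ says that this value differs from $f(\omega)$.
So Lemma~\ref{lem_ghost}, applied conditionally on $Z$ and $b$, shows that this case contributes a negligible amount.

\emph{Case 2: $f'(\omega_Q)\neq f'(\omega)$ for all small $Q$.}
Go through $c\in T$ in order.
Propose to replace $S\cap U_c$ by a uniformly random subset of $U_c$ of the same size that is disjoint from it.
Accept if this changes neither $\Gamma$ nor $g(\,\cdot+Z+x)$, and reject otherwise.
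The loads of the tests of $x$ never change, so $g(\,\cdot+Z+x)$ equals $f'$ throughout.

Fix a small $Q$.
By \eqref{eqharmless}, adopting exactly the proposals outside $Q$ gives the value $f'(\omega_Q)$, except with probability $O(\tau\ln^2n)$.
There are at most $n^{\delta/2}$ small sets, so with probability at least $1/2$ this is true of all of them.
The process preserves $f'$, so the set of rejected tests is then not small.
Thus Case~2 contributes at most
\begin{equation}\label{eqrej}
\frac2{\eps\ln n}\,\E\sum_{c\in T}\Gamma(\omega)\one\{(x,b)\text{ typical},\ \text{the proposal at $c$ is rejected}\}.
\end{equation}

The proposals and the acceptance rule are symmetric.
So each step preserves the prior, and it also preserves $\Gamma$ and typicality.
We may therefore evaluate each term of \eqref{eqrej} as if $c$ came first.

Carry out the proposal at $c$ by $H_c$ single exchanges in random order.
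A rejection with $\Gamma=1$ means that one of them starts with $\Gamma=1$ and changes $\Gamma$ or $g(\,\cdot+Z+x)$.
Given $H_c=u$, each exchange takes a set $R\cup\{y\}$ to $R\cup\{y'\}$.
Here $R$ is a uniform $(u-1)$-subset of $U_c$, and $y\neq y'$ are uniform in $U_c\setminus R$.
Moreover $u\,\pr[|S\cap U_c|=u]=O(1)\,\pr[|S\cap U_c|=u-1]$.
Hence, with $y,y'$ now independent and uniform in $\dd c$, the term of $c$ is at most a constant times
\[
\pr[y\notin S,\ \Gamma(\omega+y)\neq\Gamma(\omega)]+\E\big[\Gamma(\omega)\one\{g(\omega+Z+x+y)\neq g(\omega+Z+x+y')\}\big].
\]
As $|T|=O(\ln n)$, the sum over $c$ in \eqref{eqrej} becomes an average over $c=b_{i+1}$.
The first term is negligible by \eqref{eqspread}, and the second is $v_{i+1}$.
\end{proof}

\begin{lemma}\label{lem_base}
$v_r$ is negligible.
\end{lemma}
\begin{proof}
Call the walk \emph{tidy} if $x_0,\ldots,x_r$ is clean and no two tests in $\partial x_0\cup\cdots\cup\partial x_r$ are close.
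For regular $\omega$ this fails with probability at most $n^{6\delta-\gamma+o(1)}=n^{-2\delta+o(1)}$.
Indeed, {\bf R1} deals with two tests of the same individual.
Apart from that, $\partial x_j\setminus\{b_j\}$ only has to miss the $n^{6\delta+o(1)}$ tests that are close to a test of an earlier individual.
So we may restrict to tidy walks.
Put $\omega^{(i)}=\omega+x_i+\cdots+x_r$, with $\omega^{(r+1)}=\omega$.
Infecting one more healthy individual multiplies the prior probability by $p/(1-p)$.

We first replace $\Gamma(\omega)$ by $\Gamma(\omega^{(1)})$.
If $\Gamma(\omega)=1$ and $\Gamma(\omega^{(1)})=0$, then $\Gamma(\omega^{(i+1)})=1$ and $\Gamma(\omega^{(i)})=0$ for some $1\leq i\leq r$.
Change variables from $\omega$ to $\omega^{(i+1)}$.
Each of $x_{i+1},\ldots,x_r$ then costs a factor $1/p$, and it was chosen from its test with probability $O(p)$.
It must also be one of the at most $B+2$ hidden infected members of that test.
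So the probability in question is at most $O(\ln n)^r=n^{3\delta+o(1)}$ times the left side of \eqref{eqspread}, which is negligible.
We may also assume that $x_r'$ is healthy in $\omega^{(1)}$, since this fails with probability $O(p\ln n)$.

Now fix $x_0$, let $f=g(\,\cdot+x_0)\in\cA$, and change variables to $\omega^{(1)}$.
Each walk $(b_1,x_1,\ldots,b_r,x_r)$ has probability $O(p/\ln n)^r$.
So what remains of $v_r$ is at most
\begin{equation}\label{eqbase}
O(1/\ln n)^r\ \E\Big[\Gamma(\omega)\sum\frac{|\{y'\in\dd b_r\setminus S:f(\omega-x_r+y')\neq f(\omega)\}|}{|\dd b_r|}\Big].
\end{equation}
The sum ranges over walks with $x_1,\ldots,x_r\in S$ that are tidy for $S\setminus\{x_1,\ldots,x_r\}$.

At most one such walk ends in a given individual.
Indeed, suppose that a second one does.
Its tests $b_i$ are distinct and have hidden load at most $B+2$.
If it used an individual outside the first walk, it would have to leave the first walk and return to it, which would make two tests of the first walk close.
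So it uses the same individuals.
In a clean walk only consecutive individuals share a test, and they share exactly one.
Hence the two walks coincide.

By Proposition~\ref{prop_sens} the sum in \eqref{eqbase} is therefore at most $n^\delta$.
Since $O(1/\ln n)^r=n^{-3\delta+o(1)}$, the assertion follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_key}]
Iterating Lemma~\ref{lem_step} and $v_i\leq2u_i$ bounds $u_0$ by $O(1)^r$ times the sum of $v_r$ and $r$ negligible terms.
As $O(1)^r=n^{o(1)}$, Lemma~\ref{lem_base} completes the proof.
\end{proof}

\section{The decoder}\label{sec_upper}

In this section we prove Theorem~\ref{thm_upper}.
Number the compartments as in the definition of an open design.
For $x\in V[i]$ and $a\in\partial x$ let $A_a$ be the number of infected members of $a$ in $V[1]\cup\cdots\cup V[i-1]$.

\subsection{Scores}
By the Donsker--Varadhan formula~\cite{BLM},
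\[
K(\alpha,\beta)=\sup\{\E\sigma(A,Y^+):\E e^{\sigma(A,Y)}=1\}.
\]
It suffices to take functions $\sigma$ that are constant outside a finite set.
So there are $\eta>0$ and such functions $\sigma_{ij}$, for the loads in \eqref{eqJ} with $D=\{1,\ldots,i-1\}$, that satisfy $\sum_j\rho_{ij}\E\sigma_{ij}(A,Y^+)\geq1-\theta+4\eta$.
The \emph{score} of $x\in V[i]$ is
\[
\Sigma_x=\sum_j\sum_{a\in\partial x\cap F[j]}\sigma_{ij}(A_a,Y_a).
\]
Call $x$ \emph{misleading} if it is healthy and $\Sigma_x\geq(1-\theta+\eta)\ln n$, or if it is infected and $\Sigma_x\leq(1-\theta+3\eta)\ln n$.

\begin{lemma}\label{lem_mislead}
There is $\zeta>0$ such that w.h.p.\ at most $kn^{-\zeta}$ individuals are misleading.
\end{lemma}
\begin{proof}
Expose $S$, $\xi$ and the tests of the infected individuals.
By McDiarmid's inequality, w.h.p.\ the average of $\exp\sigma_{ij}(A_a,Y_a)$ over $F[j]$ is $1+o(1)$.
Likewise, the average of $\sigma_{ij}(A_a,\varphi(N_a+1,\xi_a))$ is $\E\sigma_{ij}(A,Y^+)+o(1)$.
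A healthy $x$ draws its tests independently of all this.
So $\E e^{\Sigma_x}=n^{o(1)}$, and $x$ is misleading with probability at most $pn^{-\eta+o(1)}$.

For an infected $x$, expose everything except its own tests.
Leaving out $x$ changes the averages by $o(1)$.
Then $\Sigma_x$ is a sum of bounded terms sampled without replacement, with mean at least $(1-\theta+4\eta-o(1))\ln n$.
By Hoeffding's inequality $x$ is misleading with probability $n^{-\Omega(1)}$.
Now apply Markov's inequality.
\end{proof}

\subsection{Propagation of errors}

\begin{lemma}\label{lem_expand}
Let $L=\lceil8/\zeta\rceil$.
W.h.p., for every set $T$ of at most $kn^{-\zeta/2}$ tests, at most $|T|$ individuals have $L$ or more tests in $T$.
\end{lemma}
\begin{proof}
A given individual has $L$ tests in $T$ with probability at most $(n^{-\zeta/2+o(1)})^L\leq n^{-3}$.
So the probability that the claim fails for some $T$ of size $u\geq1$ is at most $m^un^un^{-3u}\leq n^{-u}$.
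\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
Treat $i=1,\ldots,\ell$ in turn.
Estimate $A_a$ by the number of members of $a$ in earlier compartments that have been declared infected.
Declare $x\in V[i]$ infected if the resulting score is at least $(1-\theta+2\eta)\ln n$.

Let $T$ be the set of tests that contain an individual misclassified earlier.
If $x$ has fewer than $L$ tests in $T$, its estimated score is $\Sigma_x+O(1)$.
Then $x$ is classified correctly unless it is misleading.
By Lemmas~\ref{lem_mislead} and~\ref{lem_expand} and induction, the number of errors after stage $i$ is $O(kn^{-\zeta}\ln^in)$.

The value of $\sigma_{ij}$ depends only on the estimate of $A_a$ truncated at a constant and on $O(1)$ Boolean functions of $Y_a$.
The truncated estimate is computed by DNFs of polynomial size.
The decision about $x$ is then a function of $O(\ln n)$ bits, so it also has a DNF of polynomial size.
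Each stage thus adds $O(1)$ to the depth.
\end{proof}

\section{Spatial coupling}\label{sec_coupled}

\subsection{Proof of Theorem~\ref{thm_coupled}}
Choose $\beta$ and $\mu'<\mu$ with $\mu'\,\mathsf I(N;Y)>1-\theta$ for $N\sim\Po(\beta)$.
For an integer $w$ put $u=\beta/w$, and write $N=X_1+\cdots+X_w$ with independent $X_l\sim\Po(u)$.
For $l<w$ apply Lemma~\ref{lem_wu} to $f(x)=\pr[Y=y\mid X_1,\ldots,X_{l-1},X_l=x]$ and sum over $y$.
This gives $\mathsf I(X_l;Y\mid X_1,\ldots,X_{l-1})\leq uK(lu,\beta-lu)$.
By the chain rule,
\begin{equation}\label{eqchain}
\sum_{l=0}^{w-1}uK(lu,\beta-lu)\geq\mathsf I(N;Y)-\mathsf H(\Po(u)),
\end{equation}
where $\mathsf H$ denotes the entropy.
Fix $w$ so large that $\mu'$ times the right side exceeds $1-\theta$.

Following~\cite{CGHL}, arrange $\ell>w$ compartments of individuals and of tests on a ring.
Let $\nu_i=1/\ell$ and $\mu_j=\mu'/\ell$.
Let $\rho_{ij}=\mu'u$ for $j=i,\ldots,i+w-1$ modulo $\ell$, and $\rho_{ij}=0$ otherwise.
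Each compartment of individuals then contributes load $u$ to each of its compartments of tests.

We also need a seed.
There is $\beta_0$ with $K(0,\beta_0)>0$.
Otherwise $\E W(y\mid\Po(\beta_0))$ would have derivative zero in $\beta_0$ for every $y$, and the channel would be constant.
Add a compartment $F[0]$ that only $V[1],\ldots,V[w]$ join, with
\[
\rho_{i0}=1/K(0,\beta_0),\qquad\mu_0=w/(\ell\beta_0K(0,\beta_0)).
\]
Its total load is $\beta_0$, and $\mu_0\leq\mu-\mu'$ for large $\ell$.

Let $D=\{1,\ldots,i-1\}$.
For $i\leq w$, Fact~\ref{fact_K} gives $J_i(D)\geq1$.
For $i>w$ and $0\leq j<w$, the known load of $F[i+j]$ is at least $(w-1-j)u$.
So Fact~\ref{fact_K} and \eqref{eqchain} give $J_i(D)>1-\theta$.
The design is therefore open.

For the second assertion, fix a typical $\G$.
The results are independent given $S$, so the mutual information between $S$ and all results is at most $\sum_a\mathsf I(N_a;Y_a)$.
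The loads are asymptotically Poisson and have uniformly exponential tails.
Hence this sum is at most $(\mathsf C+o(1))m$.
By Fano's inequality, recovering $S$ with $o(k)$ errors w.h.p.\ requires mutual information at least $(1-o(1))k\ln(n/k)$. \qed

\subsection{Proof of Theorem~\ref{thm_many}}
In classical group testing $K(\alpha,\beta)=-e^{-\alpha}\ln(1-e^{-\beta})$.
Suppose that the design is not blocked at any $D$.
Then its compartments can be numbered so that $J_i(\{1,\ldots,i-1\})\geq1-\theta$ for all $i$.
Put $a_{ij}=\nu_i\rho_{ij}/\mu_j$ and $b_j=\sum_ia_{ij}$, and let $f_j(z)=K(b_j-z,z)$.
Averaging over $i$ with weights $\nu_i$ gives
\begin{equation}\label{eqriemann}
1-\theta\leq\sum_j\mu_j\sum_{i:a_{ij}>0}a_{ij}\,f_j\Big(\sum_{h\geq i}a_{hj}\Big).
\end{equation}

Fix $j$ and let $u=e^{-b_j}$.
From $f_j(z)=u\sum_{l\geq1}e^{-(l-1)z}/l$ we get $f_j'\leq-u^2/2$ on $(0,b_j]$ and
\[
\int_0^{b_j}f_j(z)\,\mathrm dz=-u\ln u-(1-u)\ln(1-u)=:\mathsf h(u).
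\]
The inner sum in \eqref{eqriemann} is a Riemann sum for this integral, taken at the right endpoints.
By the Cauchy--Schwarz inequality it is at most
\[
\mathsf h(u)-\frac{u^2}4\sum_ia_{ij}^2\leq\mathsf h(u)-\frac{(u\ln u)^2}{4\ell}.
\]
If $1/4\leq u\leq3/4$, then $(u\ln u)^2\geq0.04$.
Otherwise $\mathsf h(u)\leq\ln2-0.1$.
In both cases the inner sum is at most $\ln2-1/(100\ell)$.
So \eqref{eqriemann} contradicts the assumption on $\sum_j\mu_j$. \qed

\end{document}
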